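# A short proof of the pathwise turnpike theorem for discrete-time stochastic linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the pathwise turnpike theorem of Schießl, Ou, Faulwasser, Baumann, and Grüne. It concerns near-optimal controls of stabilizable and detectable linear-quadratic problems with positive definite control weight and additive, centered, i.i.d. noise of finite variance. The proof combines an expansion of the cost with a convolution estimate and constructs no storage function. A scalar example shows how the constants are computed.

## I. INTRODUCTION

An optimal control problem has the turnpike property if its near-optimal solutions stay close to one distinguished solution, except at a number of times that does not grow with the horizon. For deterministic problems, this solution is usually a steady state, and the property is commonly derived from strict dissipativity, see [4], [5], [6].

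Additive noise keeps the state from coming to rest. Following the simulations in [10], Schießl et al. [14, Theorem 3] proved that near-optimal paths of a linear-quadratic problem nevertheless track, in probability, a stationary process driven by the same noise. Their proof is the simplest we know of. It starts from the stochastic completion of squares in [1] and modifies the stage cost three times. The last modification relies on a matrix inequality for detectable pairs and a Schur complement argument, both from [6]. This construction is extended to more general costs and non-Gaussian noise in [15], while [13] treats nonlinear problems with dissipativity as a hypothesis. In continuous time, turnpike estimates for exactly optimal solutions have been obtained from the long-time behavior of Riccati equations, see [2], [7], [16].

This paper makes two contributions. First, we prove the turnpike theorems of [14], with the same bounds and for the same weighted distance, from two elementary observations:

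- When the cost is expanded around the stationary process, the cross terms telescope.
- The deviation from that process is noise-free. By detectability, its initial value and its cost bound it at all times, including the terminal one.

The terminal bound absorbs what remains of the telescoping sum. The results quoted from [1] and [6] are not needed, and our only external input is the existence of the stabilizing Riccati solution, which is required to state the theorem. Second, the same two observations give the overtaking optimality result [14, Theorem 1] in a few lines, without its restriction to trajectories with bounded second moments.

Both ingredients have a history. Telescoping against a multiplier is the value-loss method of mathematical economics, see [3], [9]. Porretta and Zuazua [12] combine duality with observability inequalities to prove deterministic turnpike results. What we add is the observation that these devices settle the stochastic, near-optimal case directly, cf. Remark 2.

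Section II fixes the setting and proves the deterministic estimate. Section III expands the cost and deduces overtaking optimality. Section IV proves the turnpike theorems, Section V treats an example, and Section VI concludes. Theorems 1–3 are numbered as in [14]. The main result, Theorem 3, does not depend on Theorem 1.

## II. SETTING AND PRELIMINARIES

We first describe the control problem and then record a consequence of detectability.

### A. Problem formulation

Consider the system

$$X(k+1)=AX(k)+BU(k)+W(k),\qquad X(0)=X_0, \tag{1}$$

with states in $\mathbb R^n$ and controls in $\mathbb R^l$. The disturbances $W(k)$ are i.i.d. with mean zero and finite covariance $\Sigma_W$. All initial values are square integrable and independent of $W(\cdot)$. This includes the Gaussian setting of [14].

A control $U(\cdot)$ is *admissible* if each $U(k)$ is square integrable and measurable with respect to $\sigma(X(0),\dots,X(k))$. Then $X(k)$ and $U(k)$ are functions of $X_0,W(0),\dots,W(k-1)$, so

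$$\mathbb E[X(k)W(k)^T]=0,\qquad \mathbb E[U(k)W(k)^T]=0. \tag{2}$$

Causality enters the proofs only through (2). Writing $\|x\|_Q^2=x^TQx$, we define the costs

$$\ell(X,U):=\mathbb E\big[\|X\|_Q^2+\|U\|_R^2\big],\qquad J_N(X_0,U):=\sum_{k=0}^{N-1}\ell(X(k),U(k)).$$

Throughout, $Q\ge0$, $R>0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. The last condition means that $A-LQ^{1/2}$ is Schur-stable for some matrix $L$.

Under these assumptions, the algebraic Riccati equation

$$P=Q+A^TPA-A^TPB(R+B^TPB)^{-1}B^TPA$$

has a unique symmetric solution $P\ge0$, and $A_K:=A+BK$ is Schur-stable for $K:=-(R+B^TPB)^{-1}B^TPA$, see [8]. Rearranged, the equations for $P$ and $K$ read

$$Q=P-A^TPA_K,\qquad RK=-B^TPA_K. \tag{3}$$

### B. A deterministic estimate

**Lemma 1.** There are a matrix $H>0$ and numbers $a,b>0$ such that every solution of $x(k+1)=Ax(k)+Bu(k)$ satisfies, for all $N\in\mathbb N$,

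$$\sum_{k=0}^{N-1}\|(x(k),u(k))\|_H^2+a\|x(N)\|^2\le b\|x(0)\|^2+\sum_{k=0}^{N-1}\ell(x(k),u(k)). \tag{4}$$

*Proof.* Let $F:=A-LQ^{1/2}$ be Schur-stable, so that $\kappa:=\sum_{j\ge0}\|F^j\|\in[1,\infty)$. Put $v(k):=LQ^{1/2}x(k)+Bu(k)$ for $k\ge0$ and $v(-1):=x(0)$. Then $x(k+1)=Fx(k)+v(k)$, and hence $x(k)=\sum_{j=0}^kF^jv(k-1-j)$. The Cauchy–Schwarz inequality gives

$$\sum_{k=0}^N\|x(k)\|^2\le\kappa\sum_{k=0}^N\sum_{j=0}^k\|F^j\|\,\|v(k-1-j)\|^2\le\kappa^2\Big(\|x(0)\|^2+\sum_{k=0}^{N-1}\|v(k)\|^2\Big).$$

Since $R>0$, there is $\beta\ge1$, depending only on $L,B,R$, with $\|v(k)\|^2+\|u(k)\|^2\le\beta\,\ell(x(k),u(k))$ for $k\ge0$. Thus (4) holds with $a=1/(\beta\kappa^2)$, $H=aI$, and $b=1$. ∎

From now on, $(H,a,b)$ is **any** triple with the properties in Lemma 1.

**Remark 1** (The weight in [14]). The matrix $H>0$ of [14, Lemma 6] is constructed so that

$$\|(x,u)\|_H^2=\ell(x,u)+\|x\|_S^2-\|Ax+Bu\|_S^2$$

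for some $S>0$. (The off-diagonal blocks printed there should be read as $-A^TSB$ and its transpose.) Summing along a solution gives (4) with $a=\lambda_{\min}(S)$ and $b=\lambda_{\max}(S)$. Our theorems therefore cover every such weight, although their proofs do not need $S$ to exist.

## III. COST EXPANSION AND OVERTAKING OPTIMALITY

We compare a solution of (1) with a closed-loop solution

$$Y(k+1)=A_KY(k)+W(k), \tag{5}$$

whose initial value may differ from $X_0$. The deviations $\widetilde X:=X-Y$ and $\widetilde U:=U-KY$ satisfy

$$\widetilde X(k+1)=A\widetilde X(k)+B\widetilde U(k), \tag{6}$$

so Lemma 1 applies to each of their realizations. We abbreviate

$$D_N:=\sum_{k=0}^{N-1}\ell(\widetilde X(k),\widetilde U(k)),\qquad p(k):=\mathbb E\big[\widetilde X(k)^TPY(k)\big].$$

**Lemma 2.** For all admissible controls and all $N\in\mathbb N$,

$$J_N(X_0,U)-\sum_{k=0}^{N-1}\ell(Y(k),KY(k))=D_N+2p(0)-2p(N). \tag{7}$$

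*Proof.* Insert $X=Y+\widetilde X$ and $U=KY+\widetilde U$ into $J_N$ and expand the squares. By (3) and (6), the cross term at time $k$ is twice the expectation of

$$\widetilde X(k)^TQY(k)+\widetilde U(k)^TRKY(k)=\widetilde X(k)^TPY(k)-\widetilde X(k+1)^TPA_KY(k).$$

Here $A_KY(k)=Y(k+1)-W(k)$. The noise term has expectation zero, because $\widetilde X(k+1)=AX(k)+BU(k)-A_KY(k)$ and (2) holds for both solutions. The cross term therefore equals $2p(k)-2p(k+1)$, and summation gives (7). ∎

As a first application, we let both solutions start at $X_0$.

**Theorem 1.** In the setting of Section II-A, let $Y$ solve (5) with $Y(0)=X_0$ and put $U^*:=KY$. Then every admissible control satisfies

$$\lim_{N\to\infty}\big(J_N(X_0,U)-J_N(X_0,U^*)\big)=D_\infty:=\sup_N D_N\in[0,\infty].$$

In particular, unless $U=U^*$ almost surely, there is $\varepsilon>0$ such that $J_N(X_0,U)>J_N(X_0,U^*)+\varepsilon$ for all large $N$.

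*Proof.* Since $\widetilde X(0)=0$, the cost difference is $D_N-2p(N)$ by (7). Stability of $A_K$ and the triangle inequality show that $Y(\cdot)$ is bounded in $L^2$. Hence $p(N)^2\le M\,\mathbb E\|\widetilde X(N)\|^2$ for some constant $M$.

If $D_\infty=\infty$, then (4) gives $p(N)^2\le MD_N/a$, so the difference tends to infinity. If $D_\infty<\infty$, then (4) gives $\sum_k\mathbb E\|\widetilde X(k)\|^2<\infty$, so $p(N)\to0$. Finally, $D_\infty=0$ forces $\widetilde U=0$ almost surely, because $R>0$. ∎

The turnpike is the solution $X^s_*$ of (5) whose initial value is independent of $W(\cdot)$ and has the law of the $L^2$-convergent series $\sum_{j\ge0}A_K^jW(j)$. Multiplying this series by $A_K$ and adding an independent copy of $W(0)$ gives a series of the same form. Thus all $X^s_*(k)$ have the same law. We set $U^s_*:=KX^s_*$.

For Gaussian noise, this law is $\mathcal N(0,\Sigma^s_*)$ with $\Sigma^s_*=A_K\Sigma^s_*A_K^T+\Sigma_W$, so $(X^s_*,U^s_*)$ is the stationary pair of [14]. The dependence between $X_0$ and $X^s_*(0)$ may be arbitrary.

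## IV. STOCHASTIC TURNPIKE WITHOUT STORAGE FUNCTIONS

We now take $Y=X^s_*$, so that $\widetilde X=X-X^s_*$ and $\widetilde U=U-U^s_*$. The constant

$$C:=b\,\mathbb E\|\widetilde X(0)\|^2-2p(0)+a^{-1}\mathbb E\|PX^s_*(0)\|^2 \tag{8}$$

depends neither on the horizon nor on the control. We begin with the turnpike property in mean square.

**Theorem 2.** In the setting of Section II-A, let $(H,a,b)$ be as in Lemma 1. Let $N\in\mathbb N$ and $\delta>0$, and let $U(\cdot)$ be admissible with

$$J_N(X_0,U)\le\delta+\sum_{k=0}^{N-1}\ell(X^s_*(k),U^s_*(k)). \tag{9}$$

Then

$$\sum_{k=0}^{N-1}\mathbb E\|(\widetilde X(k),\widetilde U(k))\|_H^2\le\delta+C. \tag{10}$$

Consequently, for all $\varepsilon>0$,

$$\#\Big\{0\le k<N\ \Big|\ \mathbb E\|(\widetilde X(k),\widetilde U(k))\|_H^2\le\varepsilon\Big\}\ge N-\frac{\delta+C}{\varepsilon}.$$

*Proof.* By (7) and (9), we have $D_N\le\delta-2p(0)+2p(N)$. Applying (4) to $(\widetilde X,\widetilde U)$ and taking expectations therefore bounds the sum in (10) by

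$$\delta+b\,\mathbb E\|\widetilde X(0)\|^2-2p(0)+\mathbb E\Big[2\widetilde X(N)^TPX^s_*(N)-a\|\widetilde X(N)\|^2\Big].$$

Since $2x^Ty-a\|x\|^2\le a^{-1}\|y\|^2$, the last term is at most $a^{-1}\mathbb E\|PX^s_*(N)\|^2=a^{-1}\mathbb E\|PX^s_*(0)\|^2$. This proves (10). At most $(\delta+C)/\varepsilon$ of its nonnegative summands can exceed $\varepsilon$. ∎

As in [14], the Markov inequality turns this into the pathwise statement.

**Theorem 3.** Under the assumptions of Theorem 2, for all $\varepsilon,\eta>0$,

$$\#\Big\{0\le k<N\ \Big|\ \mathbb P\big(\|(\widetilde X(k),\widetilde U(k))\|_H^2\ge\varepsilon\big)\le\eta\Big\}\ge N-\frac{\delta+C}{\varepsilon\eta}.$$

*Proof.* By the Markov inequality and (10), the $N$ probabilities sum to at most $(\delta+C)/\varepsilon$. Hence at most $(\delta+C)/(\varepsilon\eta)$ of them exceed $\eta$. ∎

**Remark 2** (Relation to the dissipativity proof). For $Y=X^s_*$, identity (7) is equivalent to [14, Lemma 5] summed over time. There it is reached through two earlier lemmas, by completing the square for both the process and its deviation and evaluating the stationary cost. Here it is read off from (3). Lemma 1, a standard type of detectability estimate, replaces the matrix inequality and the Schur complement argument. Its terminal term does the work of the lower bound on the storage function. Strict dissipativity itself is thus bypassed rather than reproved.

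**Remark 3** (Role of stationarity). Stationarity was used only to bound $\mathbb E\|PX^s_*(N)\|^2$. Theorems 2 and 3 therefore remain true with any closed-loop pair $(Y,KY)$ in place of $(X^s_*,U^s_*)$, provided the last expectation in (8) is replaced by $\sup_k\mathbb E\|PY(k)\|^2$.

## V. NUMERICAL EXAMPLE

We evaluate the constants for the scalar example of [14], in which $A=1.2$, $B=Q=1$, $R=5$, $W(k)\sim\mathcal N(0,10)$, and $X_0\sim\mathcal N(3,1.5)$. The Riccati equation reduces to $P^2-3.2P-5=0$. This gives $P\approx4.350$, $K\approx-0.558$, and $\Sigma^s_*\approx17.002$.

In Lemma 1 we choose $L=1.2$, so that $F=0$ and $\kappa=1$. Since $(1.2x+u)^2+u^2\le2(x^2+5u^2)$, we may take $\beta=2$, and hence $H=I/2$, $a=1/2$, and $b=1$. If $X^s_*(0)$ is independent of $X_0$, then (8) yields

$$C=(10.5+\Sigma^s_*)+2P\Sigma^s_*+2P^2\Sigma^s_*\approx818.7.$$

For every horizon and every admissible control satisfying (9), the event $\widetilde X(k)^2+\widetilde U(k)^2\ge2\varepsilon$ thus has probability above $\eta$ at no more than $(\delta+819)/(\varepsilon\eta)$ times. We have not tried to optimize this constant.

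## VI. SUMMARY

For stabilizable and detectable linear-quadratic problems with $R>0$ and centered i.i.d. noise of finite variance, we derived the mean-square and pathwise turnpike theorems of [14] from one telescoping identity and one convolution estimate. The same two facts show that the Riccati feedback overtakes every other admissible control.
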